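\documentclass[11pt]{article}
\usepackage[a4paper,textwidth=170mm,top=20mm,bottom=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,tabularx,booktabs}
\usepackage[hidelinks]{hyperref}
\newcolumntype{L}{>{\raggedright\arraybackslash}X}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Radj}{\mathcal R^{\mathrm{adj}}}
\newcommand{\Rfix}{\mathcal R^{\mathrm{fix}}}
\title{Founders that interact: Optimal recovery of founder-level outcomes from a few neutral labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Founders that share a culture compete, cooperate and respond to crowding, yet methods that infer their outcomes from aggregate counts usually assume that they act independently. We remove this assumption. Founders receive one of $k$ neutral heritable labels, or none, independently and with known probabilities, and only the exact outcome total of each class is recorded. For $N$ independent cultures with at most $n$ founders and an arbitrary joint law of outcomes, we determine the minimax root mean squared error for the founder success probability, optimized over labelling designs, up to constants independent of $n$ and $N$. If all cultures use the same label probabilities, the error is $N^{-1/2}$ for $n<2^{k+1}$ and otherwise $N^{-\beta/(2\beta+1)}$, where $\beta=k2^{k-1}$. The latter rate is attained by label intensities $h,h^2,h^4,\ldots$. If the probabilities may vary between cultures, the errors with one, two and three labels are $\sqrt{D/N}$, $(1+\log D)/\sqrt N$ and $1/\sqrt N$, where $D=\min(n,\lceil\log N\rceil)$. The three-label estimator is exactly unbiased and matches the worst-case rate of complete lineage tracing. The same rates are attained for the whole clone-size distribution function and for each joint outcome probability, without a reference channel. The estimators come from an identity between divided differences of counts and of label probabilities. The lower bounds use Ramsey theory and require unrestricted clone sizes. When seeding is random, conversion to a per-founder scale still needs the mean founder number.
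\end{abstract}

\section{Who produced these cells?}
Picture a well seeded with twenty founder cells. One divides early and depletes the medium. Two others survive only because they lie next to each other. A week later we count the target cells. How many founders contributed, and how much did each contribute? Replicating the total will not settle this, because twenty clones of one cell and one clone of twenty cells give the same reading.

The classical remedy is to assume that founders are independent and alike. This assumption underlies limiting dilution \cite{elda} and decompounding \cite{buchmann,belomestny}. Wang's Pachinko framework \cite{wang}, our starting point, uses a calibrated reference to remove unknown variation in seeding, but retains independence and an outcome law that does not change with exposure. These conditions matter. In its simulation of exposure-dependent response, a true contrast of $-7$ percentage points is estimated as $-2.30$. That paper leaves exposure dependence and interference to a different experimental design.

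A natural candidate is to label founders at random. Multicolour reporters are well established \cite{snippert}, and the variance of label proportions has been used to count blood precursors \cite{ganuza,liu}. For unequal clones, however, this variance measures the sum of squared clone fractions and does not determine the number of clones. In probability theory, random labelling of a random partition is a divide-and-colour model. Steif and Tykesson \cite{steif} and Bj\"ornberg et al.\ \cite{bjornberg} study when the labelled law determines the law of the partition. We ask a quantitative question: how accurately can $k$ labels recover founder outcomes when nothing is assumed about how founders interact, and how should the labels be dosed?

\section{The target and the measurement}
A culture has $F$ founders with outcomes $V_1,\ldots,V_F\in\mathbb N_0^d$, where the $d$ coordinates count different kinds of descendant. A founder that fails has outcome zero. The joint law of $(F,V_1,\ldots,V_F)$ is arbitrary, and different cultures are independent copies. Unless stated otherwise, $F\le n$ for a known integer $n$.

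For a function $f$ with $f(0)=0$ and $|f|\le1$, the target is
\begin{equation}
 \theta_f=\frac1n\,\E\sum_{i=1}^F f(V_i).
\end{equation}
When $F=n$, this is the mean of $f$ for a randomly chosen founder. In general the founder-weighted mean is $n\theta_f/\E[F]$, so the mean founder number sets the scale, as in \cite{wang}. We write $\theta$ for the case $f(v)=\one\{v\ne0\}$ and call it the success probability. Other choices of $f$ give clone-size probabilities and joint outcome patterns. All of these describe founders in their actual cultures, with their competitors present.

A \emph{palette} is a probability vector $w=(w_0,\ldots,w_k)$. Each founder is assigned to class $c$ with probability $w_c$, where class $0$ is unlabelled. The assignments are independent of one another and of $(F,V_1,\ldots,V_F)$. This is what we mean by neutrality. We observe the palette and the totals
\[
 Y_c=\sum_{i\text{ in class }c}V_i,\qquad c=0,\ldots,k.
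\]
We do not observe how many founders fall in each class.

A \emph{fixed} design uses one deterministic palette, which may depend on $n$ and $N$, in all $N$ cultures. An \emph{adjustable} design may choose each palette at random and may use the data from earlier cultures. For either kind, define
\begin{equation}
 \mathcal R_k(n,N)=\inf_{\text{design}}\ \inf_{\hat\theta}\ \sup_{\text{laws with }F\le n}\bigl(\E(\hat\theta-\theta)^2\bigr)^{1/2},
\end{equation}
and denote the two versions by $\Rfix_k$ and $\Radj_k$. Without labels this error does not tend to zero for any $n\ge2$. If every $V_i$ were observed, it would be of order $N^{-1/2}$. It cannot be smaller, since all founders of a culture might succeed or fail together.

\section{Separating clones that share a label}
Let $g(p)$ be the mean of $f$ applied to the total of a class with probability $p$, and put
\begin{equation}
 \psi(p)=\frac{g(p)}{np}.
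\end{equation}
A very rare label seldom marks two founders, so $\psi(p)\to\theta_f$ as $p\to0$. This is the principle of sparse labelling; for random partitions it appears in \cite[Lemma 2.2]{steif}. Its difficulty is precision. The obvious estimate of $\psi(p)$ has variance of order $1/(np)$ per culture, because most cultures contain no labelled clone.

Frequent labels have the opposite problem. With one label of probability $1/2$, a culture with clones of sizes two and one gives a labelled count uniform on $\{0,1,2,3\}$. So does a culture that contains one clone of size three with probability $1/3$, and three single cells otherwise \cite{steif}. The mean numbers of successful founders are $2$ and $7/3$.

\subsection{Why a second label helps}
Suppose that two classes are pooled. Whatever the clone sizes, the expected share of the pool belonging to the first class is $w_1/(w_1+w_2)$. This is a standard consequence of exchangeability \cite{kallenberg}. Iterating it gives the identity on which our estimators rest. For scalar outcomes, with square brackets denoting divided differences,
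\begin{equation}\label{eq:identity}
\begin{split}
 &\E\Bigl\{Y_1\cdots Y_m\;f[0,\,Y_1,\,Y_1+Y_2,\,\ldots,\,Y_1+\cdots+Y_m]\Bigr\}\\
 &\qquad=w_1\cdots w_m\;g[0,\,w_1,\,w_1+w_2,\,\ldots,\,w_1+\cdots+w_m].
\end{split}
\end{equation}
We call the statistic in braces $U_m$ and set it to zero if any of the $m$ totals is zero. For the success probability it is simply
\[
 U_m=(-1)^{m-1}\prod_{j=1}^m\frac{Y_j}{Y_1+\cdots+Y_j}.
\]
The statistic is bounded, and it vanishes unless all $m$ labels are present. Consequently, differences of $\psi$ at low doses can be measured much more precisely than the obvious estimates of its values would suggest. Appendix~\ref{app:identity} gives the proof and the version for vector outcomes.

\section{The best single palette}
\begin{theorem}\label{thm:fixed}
Let $k\ge1$ and $\beta=k2^{k-1}$. For all $n\ge1$ and $N\ge2$, with constants depending only on $k$,
\[
 \Rfix_k(n,N)\asymp
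 \begin{cases}N^{-1/2},& n<2^{k+1},\\[2pt] N^{-\beta/(2\beta+1)},& n\ge2^{k+1}.\end{cases}
\]
The second rate is attained by $(nw_1,\ldots,nw_k)=(h,h^2,h^4,\ldots,h^{2^{k-1}})$ with $h=\frac14N^{-1/(2\beta+1)}$.
\end{theorem}
For one, two, three and four labels, the exponents in the second regime are
\[
 \tfrac13,\qquad\tfrac49,\qquad\tfrac{12}{25},\qquad\tfrac{32}{65}.
\]
Once a culture may contain $2^{k+1}$ founders, further crowding costs at most a constant factor.

Two labels show the mechanism. Used separately and pooled, they give $\psi$ at the three intensities $np=h^2$, $h$ and $h+h^2$. Extrapolation to zero leaves a bias of the order of their product, $h^4$. The rarest label appears to cost variance $h^{-2}$. Identity~\eqref{eq:identity} lets us reach its value from the pooled value instead, at variance $h^{-1}$. Balancing $h^8$ against $1/(Nh)$ gives the exponent $4/9$.

\section{How many labels replace lineage tracing?}
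If the dose can vary between cultures, the loss relative to complete tracing is at most logarithmic. It disappears at exactly three labels.
\begin{theorem}\label{thm:adj}
Let $n\ge1$, $N\ge2$ and $D=\min(n,\lceil\log N\rceil)$. With absolute constants,
\[
 \Radj_1(n,N)\asymp\sqrt{\frac DN},\qquad
 \Radj_2(n,N)\asymp\frac{1+\log D}{\sqrt N},\qquad
 \Radj_k(n,N)\asymp\frac1{\sqrt N}\quad(k\ge3).
\]
These rates are attained by palettes drawn independently before the experiment.
\end{theorem}

The three-label procedure is explicit. For each culture, draw a level $L\in\{0,1,2,\ldots\}$ with probabilities $q_l=(1-2^{-1/2})2^{-l/2}$. Put $p=2^{-L}/(4n)$, label with probabilities $(p,p,2p)$, and compute
\begin{equation}\label{eq:three}
 Z=\frac1{q_L\,np}\times
 \begin{cases}2f(Y_1)-\tfrac12f(Y_1+Y_2),&L=0,\\[2pt] 3\,U_3,&L\ge1.\end{cases}
\end{equation}
Then $\E Z=\theta_f$, and $\E Z^2$ is bounded by an absolute constant. This needs only $\E[F^3]\le n^3$, so it also covers Poisson and gamma-mixed Poisson seeding. The mean of $Z$ over cultures obeys the ordinary central limit theorem, as does a contrast between two independent arms.

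Sampling one term of a telescoping series to remove bias is due to McLeish \cite{mcleish} and Rhee and Glynn \cite{rhee}. Identity~\eqref{eq:identity} is what makes the variances summable here. At dose $p$, the terms available from one, two and three labels have second moments of order at most $(np)^{-1}$, $1$ and $np$.

\subsection{Beyond the success probability}
The upper bounds in both theorems hold for every admissible $f$, with the same designs and with constants independent of $d$. For $d=1$ they also hold for the largest error over all the functions $f(v)=\one\{v>t\}$, $t\ge0$. Thus the entire clone-size distribution function can be estimated at the same minimax rate as its value at zero. Appendix~\ref{app:upper} proves these statements.

\section{Why no other analysis can do better}
Exact totals might seem to contain much more than our estimators use. For example, a count of one must come from a single founder. A lower bound has to exclude every arithmetic device of this kind.

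List the successful founders in a fixed order and record the order in which the classes first appear. We call this list the \emph{trace}. Using the Graham--Rothschild theorem \cite{graham}, we show that there are clone sizes for which the totals reveal essentially nothing beyond the trace, for all palettes at once (Appendix~\ref{app:reduction}). The use of Ramsey theory to reduce arbitrary procedures to order-based ones goes back to Yao \cite{yao}.

Trace probabilities are divided differences of the generating function of the number of successful founders. It therefore suffices to construct a polynomial with a large derivative at one and small divided differences along every trace. Appendix~\ref{app:lower} does this for both kinds of design.

\section{What is established, and what remains open}
Under neutral labelling, founder outcomes can be recovered without independence between founders, invariance under exposure or a reference channel. Theorems~\ref{thm:fixed} and~\ref{thm:adj} give the cost of doing so for every number of labels. Table~\ref{tab:prior} places them beside earlier work.

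\begin{table}[!htb]\centering\small
\caption{Relation to earlier work.}\label{tab:prior}
\begin{tabularx}{\linewidth}{@{}LLL@{}}\toprule
Earlier work & What it provides & What is added here\\\midrule
Reference identities and decompounding \cite{wang,buchmann,belomestny} & Outcome laws of independent, identically distributed founders & Arbitrary interaction and exposure dependence, at the price of labels.\\
Divide-and-colour models \cite{steif,bjornberg} & Uniqueness and nonuniqueness of partition laws; the sparse limit & Optimal designs and matching error bounds.\\
Label-variance methods \cite{ganuza,liu} & An effective number of precursors & The mean number and size distribution of unequal clones.\\
Staggered rollout \cite{cortez} & Extrapolation in an assignment probability under low-order interference & No restriction on the order; variance reduction by~\eqref{eq:identity}.\\
Distinct-element estimation \cite{wuyang,polyanskiy} & Polynomial methods for minimax bounds when identities are sampled & Lower bounds when identities are merged into totals.\\\bottomrule
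\end{tabularx}\end{table}

The results assume known label probabilities, faithful inheritance and exact counts. They are worst-case statements, and the constants have not been optimized. In a particular system, complete tracing can be much more precise than three labels.

The lower bounds use clones whose sizes are finite but may be enormous, and a known small bound on clone size changes the problem. In the two-daughter example of \cite{wang}, outcomes lie in $\{0,1,2\}$, where $\one\{v>0\}=(3v-v^2)/2$. With one label of probability $1/2$, the statistic $\{3(Y_0+Y_1)-(Y_0-Y_1)^2\}/2$ is then unbiased for the number of successful founders, including under exposure-dependent response. Sharp rates for intermediate clone sizes, and for counts observed with error, remain open.

\appendix\numberwithin{equation}{section}
\section{The labelling identity: assumptions and proof}\label{app:identity}
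For distinct nodes, $\varphi[t_0,\ldots,t_m]=\sum_j\varphi(t_j)/\prod_{i\ne j}(t_j-t_i)$. We write $|y|$ for the sum of the coordinates of $y\in\mathbb N_0^d$. Throughout, $f(0)=0$ and $|f|\le1$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend at most on $k$.

Condition on $(F,V_1,\ldots,V_F)$ and give each founder its own labelling probability. The mean of $f$ is then affine in each probability, with mixed partial derivatives of order $m$ bounded by $2^m$. Its restriction to the diagonal is a polynomial of degree at most $F$. This polynomial is bounded by $Fp$ on $[0,1]$ and has derivative $\sum_if(V_i)$ at zero. By dominated convergence, $\psi(p)\to\theta_f$ as $p\to0$ whenever $\E F<\infty$.

If $F\le n$, then $|g^{(m)}|\le(2n)^m$ on $[0,1]$. Hence $\psi(p)=n^{-1}\int_0^1g'(tp)\,\mathrm dt$ is a polynomial of degree less than $n$, with
\begin{equation}\label{eq:smooth}
 \psi(0)=\theta_f,\qquad|\psi^{(m)}(p)|\le(2n)^m\quad(m\ge1,\ 0\le p\le1).
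\end{equation}

For nonzero $y_1,\ldots,y_m\in\mathbb N_0^d$, put $S_0=0$ and $S_j=y_1+\cdots+y_j$, and define
\begin{equation}\label{eq:U}
 U_m(y_1,\ldots,y_m)=|y_1|\cdots|y_m|\sum_{j=1}^m\frac{f(S_j)}{\prod_{0\le i\le m,\ i\ne j}(|S_j|-|S_i|)}.
\end{equation}
Set $U_m=0$ if some $y_j=0$. In particular, $U_1=f$.

\begin{proposition}[Divided differences from class totals]\label{prop:identity}
Let $y_1,\ldots,y_m$ be the totals of disjoint groups of classes with probabilities $u_1,\ldots,u_m>0$, and let $s_j=u_1+\cdots+u_j$. For any joint law of $(F,V_1,\ldots,V_F)$,
\begin{equation}\label{eq:moments}
 \E U_m=n\,u_1\cdots u_m\,\psi[s_1,\ldots,s_m],\qquad
 \E U_m^2\le4^{m-1}\,\E[F^m]\,u_1\cdots u_m.
\end{equation}
\end{proposition}
\begin{proof}
For $m\ge2$, the recursion for divided differences in the last two nodes gives
\begin{equation}\label{eq:rec}
 U_m=\frac{|y_{m-1}|}{|y_{m-1}|+|y_m|}\,U_{m-1}(y_1,\ldots,y_{m-2},y_{m-1}+y_m)-U_{m-1}(y_1,\ldots,y_{m-1}).
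\end{equation}
With the convention $0/0=0$, this remains true when some $y_j=0$, since both sides vanish. By induction, $|U_m|\le2^{m-1}$. A union bound over ordered choices of founders shows that all $m$ groups are occupied with probability at most $\E[F^m]u_1\cdots u_m$. This proves the inequality.

The equality holds for $m=1$ by definition. For $m\ge2$, condition on the outcomes and on every founder's group, with the last two groups merged. Each founder of the merged group belongs to group $m-1$ with probability $u_{m-1}/(u_{m-1}+u_m)$. This is therefore the conditional mean of the fraction in~\eqref{eq:rec} whenever $y_{m-1}+y_m\ne0$. The factor multiplying that fraction is fixed by the conditioning, and it is zero when $y_{m-1}+y_m=0$. By induction,
\[
 \E U_m=n\,u_1\cdots u_{m-1}\bigl(\psi[s_1,\ldots,s_{m-2},s_m]-\psi[s_1,\ldots,s_{m-1}]\bigr)
 =n\,u_1\cdots u_m\,\psi[s_1,\ldots,s_m].\qedhere
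\]
\end{proof}
Since $g[0,s_1,\ldots,s_m]=n\psi[s_1,\ldots,s_m]$, this includes~\eqref{eq:identity}.

\section{Estimators that attain the rates}\label{app:upper}
Every estimator below is the mean of $N$ independent copies of a statistic $Z$ computed from one culture. Its mean squared error is at most $(\E Z-\theta_f)^2+\E Z^2/N$.

\begin{proposition}[A single palette]\label{prop:upfix}
If $F\le n$, the palette of Theorem~\ref{thm:fixed} admits an estimator of $\theta_f$ with root mean squared error $\lesssim N^{-\beta/(2\beta+1)}$. If also $n<2^{k+1}$, another fixed palette gives error $\lesssim N^{-1/2}$.
\end{proposition}
\begin{proof}
Put $x_c=nw_c=h^{2^{c-1}}$ and $x_T=\sum_{c\in T}x_c$ for $T\subseteq\{1,\ldots,k\}$. Let $\Psi(x)=\psi(x/n)$. Since $x_{c+1}\le x_c/4$, distinct sets $S,T$ satisfy
\[
 |x_S-x_T|\asymp x_{\min(S\triangle T)}\asymp x_{S\triangle T}.
\]
The Lagrange weights for extrapolating to zero from the nodes $x_T$, $T\ne\varnothing$, are
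\[
 a_T=\prod_{S\ne\varnothing,T}\frac{x_S}{x_S-x_T}.
\]
The map $S\mapsto S\triangle T$ permutes the sets other than $\varnothing$ and $T$, so $|a_T|\asymp1$. There are $2^{k-c}$ sets with minimum $c$. The interpolation remainder and~\eqref{eq:smooth} therefore give
\[
 \Bigl|\theta_f-\sum_{T\ne\varnothing}a_T\Psi(x_T)\Bigr|\lesssim\prod_{T\ne\varnothing}x_T\asymp\prod_{c=1}^kx_c^{2^{k-c}}=h^\beta.
\]

We next estimate each $\Psi(x_T)$ without bias. Let $c=\min T$. For $1\le m\le c$, put
\[
 t_m=x_T+\sum_{m\le i<c}x_i.
\]
Then $t_c=x_T$ and $t_m\asymp x_m$, and $t_m-t_c\asymp x_m$ for $m<c$. Newton's interpolation formula gives
\[
 \Psi(x_T)=\sum_{m=1}^c\Psi[t_m,\ldots,t_1]\prod_{i<m}(t_c-t_i).
\]
Apply Proposition~\ref{prop:identity} to the $m$ groups $T\cup\{m,\ldots,c-1\}$, $\{m-1\},\ldots,\{1\}$, in that order. It shows that $U_m/(t_mx_1\cdots x_{m-1})$ is unbiased for $\Psi[t_m,\ldots,t_1]$, with second moment $\lesssim1/(x_1\cdots x_m)$. The resulting estimate of the $m$th term has second moment
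\[
 \lesssim\frac{(x_1\cdots x_{m-1})^2}{x_1\cdots x_m}=\frac{x_1\cdots x_{m-1}}{x_m}=\frac1h.
\]
Summing over $m$ and $T$ with weights $a_T$ gives a statistic with bias $\lesssim h^\beta$ and second moment $\lesssim1/h$. The mean squared error is $\lesssim h^{2\beta}+1/(Nh)$, which proves the first claim.

For the second claim, take $w_c=2^c/(2^{k+1}-1)$ for $0\le c\le k$. Pooling classes gives all $2^{k+1}-1$ positive multiples of $1/(2^{k+1}-1)$ up to one. At each of them, $\psi$ has an unbiased estimate bounded in terms of $k$. Since $\deg\psi\le2^{k+1}-2$, Lagrange extrapolation to zero is exact.
\end{proof}

\begin{proposition}[Three labels]\label{prop:three}
If $\E[F^3]\le n^3$, the statistic~\eqref{eq:three} satisfies $\E Z=\theta_f$ and $\E Z^2\le900$.
\end{proposition}
\begin{proof}
Let $p_l=2^{-l}/(4n)$, and let $Z_l$ denote $q_lZ$ conditional on $L=l$. Put $\rho(p)=2\psi(p)-\psi(2p)$, so that $\E Z_0=\rho(p_0)$. For $l\ge1$ and $p=p_l$, Proposition~\ref{prop:identity} gives
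\[
 \E Z_l=6p^2\,\psi[p,2p,4p]=2\psi(p)-3\psi(2p)+\psi(4p)=\rho(p_l)-\rho(p_{l-1}),
\]
and $\E Z_l^2\le288\,np_l=72\cdot2^{-l}$. The last bound also holds for $l=0$, because $|Z_0|\le10$ and $\Pp(Z_0\ne0)\le2p_0\E F\le1/2$. Hence
\[
 \E Z^2=\sum_{l\ge0}\frac{\E Z_l^2}{q_l}\le\frac{72}{(1-2^{-1/2})^2}<900,
 \qquad
 \E Z=\sum_{l\ge0}\E Z_l=\lim_{p\to0}\rho(p)=\theta_f.\qedhere
\]
\end{proof}

\begin{proposition}[One or two labels]\label{prop:upadj}
If $F\le n$, independently drawn palettes allow $\theta_f$ to be estimated with root mean squared error $\lesssim\sqrt{D/N}$ using one label, and $\lesssim(1+\log D)/\sqrt N$ using two.
\end{proposition}
\begin{proof}
Let $a=D/(20n)$ and $I=[a/(4D^2),a]$. For a polynomial $P$ of degree at most $D$, Markov's inequality states that $\max_{[0,a]}|P'|\le(2D^2/a)\max_{[0,a]}|P|$. It follows that $\max_{[0,a]}|P|\le2\max_I|P|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu$ on $I$ of total variation $\|\mu\|\le2$ such that $\int P\,\mathrm d\mu=P(0)$ for all these polynomials.

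By~\eqref{eq:smooth}, $\psi$ differs on $[0,a]$ from its Taylor polynomial of degree $D$ at zero by at most $(D/10)^{D+1}/(D+1)!\le e^{-D}$. The difference is zero if $D=n$. Thus, whichever term attains the minimum defining $D$,
\[
 \Bigl|\int\psi\,\mathrm d\mu-\theta_f\Bigr|\le\frac2N.
\]
Draw $p$ from $|\mu|/\|\mu\|$, estimate $\psi(p)$ without bias, and multiply by $\|\mu\|$ and the sign of $\mu$ at $p$. It remains to bound the second moment. Note that $np\ge1/(80D)$ on $I$.

With one label of probability $p$, the statistic $f(Y_1)/(np)$ has second moment at most $80D$.

With two labels, let $J\ge0$ be the least integer such that $2^Jnp\ge1/80$. Then $J\le\lceil\log_2D\rceil$ and $2^Jp\le1/20$. Write
\[
 \psi(p)=\psi(2^Jp)+\sum_{j<J}\bigl\{\psi(2^jp)-\psi(2^{j+1}p)\bigr\}.
\]
The one-label estimate of the first term has second moment at most $80$. By Proposition~\ref{prop:identity}, label probabilities $(u,u)$ make $-U_2/(nu)$ unbiased for $\psi(u)-\psi(2u)$, with second moment at most $4$. Choose one of the $J+1$ terms uniformly, use its palette, and multiply its estimate by $J+1$. This estimates $\psi(p)$ without bias, with second moment at most $80(J+1)^2$.
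\end{proof}

\subsection{The whole distribution function}
Let $d=1$. The designs and bias bounds above do not depend on $f$. Each statistic has the form $\sum_j\alpha_jf(\zeta_j)$, where the number of terms is bounded in terms of $k$ and the observed pairs $(\alpha_j,\zeta_j)$ do not depend on $f$. We take $\alpha_j=0$ when $\zeta_j=0$, and give $U_m$ zero coefficients when one of its arguments is zero.

The coefficients in~\eqref{eq:U} have absolute sum at most $2^{m-1}$, because $|U_m|\le2^{m-1}$ for every admissible $f$. The second-moment bounds above therefore also bound each $\E\alpha_j^2$.

For independent copies $(\alpha^{(i)},\zeta^{(i)})$ of one pair and independent random signs $\epsilon_i$,
\[
 \E\sup_t\Bigl|\sum_{i\le N}\bigl(\alpha^{(i)}\one\{\zeta^{(i)}>t\}-\E[\alpha\one\{\zeta>t\}]\bigr)\Bigr|^2
 \le4\,\E\sup_t\Bigl|\sum_{i\le N}\epsilon_i\alpha^{(i)}\one\{\zeta^{(i)}>t\}\Bigr|^2\le16N\,\E\alpha^2.
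\]
The first step is symmetrization. The second is Doob's inequality, applied conditionally after sorting the $\zeta^{(i)}$. Hence all the upper bounds hold for the supremum over $f(v)=\one\{v>t\}$, $t\ge0$.

\section{Reduction to the order of first appearance}\label{app:reduction}
For the lower bounds we take $F=n$ and use only one outcome coordinate. A \emph{word} is a sequence $\chi\in\{0,\ldots,k\}^c$ with $0\le c\le n$. Its \emph{trace} is the list of its distinct letters in order of first appearance. For positive integers $v=(v_1,\ldots,v_n)$, the class totals produced by $\chi$ are
\[
 Y(\chi,v)=\sum_{i\le c}v_i\,e_{\chi_i}\in\mathbb N_0^{k+1},
\]
where $e_0,\ldots,e_k$ are the coordinate vectors.

We use the following case of the Graham--Rothschild theorem \cite{graham}. A \emph{family} means a collection of pairwise disjoint nonempty sets.
\begin{quote}
For all $n$ and $q$ there is $M_0$ with the following property. For every colouring of the families of subsets of $\{1,\ldots,M_0\}$ with $q$ colours, there is a family $\{I_1,\ldots,I_n\}$ such that, among families whose members are unions of the $I_i$, the colour depends only on the number of members.
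\end{quote}
This is the theorem for parameter sets over a one-letter alphabet, applied once for each possible number of members.

\begin{proposition}[Clone sizes that hide everything but the trace]\label{prop:hide}
For all $n$, $k$ and $\varepsilon>0$, there is a finitely supported law $\Gamma$ on vectors of $n$ positive integers with the following property. If $v\sim\Gamma$ and the words $\chi,\chi'$ have the same trace, then the laws of $Y(\chi,v)$ and $Y(\chi',v)$ are within $\varepsilon$ in total variation.
\end{proposition}
\begin{proof}
Let $\gamma$ be any map from $\mathbb N_0^{k+1}$ to a set of size $q_0$. List the members of a family as $E_1,\ldots,E_m$ by increasing least element. Colour the family by the list of values $\gamma(\sum_j|E_j|e_{\sigma_j})$, where $\sigma$ ranges over all traces of length $m$. The number of colours is bounded in terms of $q_0$ and $k$.

Take $I_1,\ldots,I_n$ from the theorem, ordered by least element, and put $v_i=|I_i|$. If $\chi$ has trace $\sigma$, the sets $E_j=\bigcup_{i:\chi_i=\sigma_j}I_i$ are ordered by least element, and $Y(\chi,v)=\sum_j|E_j|e_{\sigma_j}$. Thus $\gamma(Y(\chi,v))$ depends only on the trace of $\chi$. Moreover, $v\in\{1,\ldots,M_0\}^n$, where $M_0$ depends only on $n$, $k$ and $q_0$.

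Let $\nu$ be the number of ordered pairs of words with equal traces, and take $q_0=(\lfloor\nu/\varepsilon\rfloor+1)^\nu$. Consider a finite zero-sum game. The first player chooses $v\in\{1,\ldots,M_0\}^n$. The second chooses a set $H_{\chi\chi'}\subseteq\{0,\ldots,nM_0\}^{k+1}$ for each such pair, and receives
\[
 \sum_{(\chi,\chi')}\bigl(\one\{Y(\chi,v)\in H_{\chi\chi'}\}-\one\{Y(\chi',v)\in H_{\chi\chi'}\}\bigr).
\]
Given a mixed strategy of the second player, let $\gamma(y)$ be the list of the integers $\lfloor\nu\,\Pp(y\in H_{\chi\chi'})/\varepsilon\rfloor$. For the vector $v$ found above, every summand has mean at most $\varepsilon/\nu$. By von Neumann's minimax theorem, some mixed strategy $\Gamma$ of the first player holds the expected payoff to at most $\varepsilon$ against every choice of sets. The maximum over these choices is the sum of the total variation distances in question.
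\end{proof}

Fix a palette and a trace $\sigma=(\sigma_1,\ldots,\sigma_m)$ with $m\ge1$, all of whose classes have positive probability. Let
\[
 r_j=1-w_{\sigma_1}-\cdots-w_{\sigma_j},\qquad\text{so that}\qquad1=r_0>r_1>\cdots>r_m\ge0.
\]
For a real polynomial $B(r)=\sum_{c=0}^na_c(1-r)^c$, define the submultiplicative norm $\|B\|=\sum_c|a_c|$ and the quantity
\begin{equation}\label{eq:energy}
 \mathcal E_\sigma(B)=n\,B[r_0,\ldots,r_m]^2\prod_{j=1}^m(r_{j-1}-r_j)\Bigl(r_j+\frac1n\Bigr).
\end{equation}

\begin{proposition}[A polynomial criterion]\label{prop:criterion}
Suppose that $\deg B\le n$, $B(0)=B(1)=0$ and $\|B\|\lesssim1$. Suppose also that $\mathcal E_\sigma(B)\lesssim1/N$ for every palette that a design may use and every such trace. Then every estimator of $\theta$ under that design has worst-case root mean squared error $\gtrsim|B'(0)|/n$.
\end{proposition}
\begin{proof}
We may multiply $B$ by a small constant depending on $k$, and so assume $\|B\|\le1$. Since $B(0)=0$, the positive and negative parts $a^\pm$ of its coefficient sequence each have mass $\|B\|/2$. Define two laws on $\{0,\ldots,n\}$ by
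\[
 \pi_\pm(c)=\frac1{2(n+1)}+a_c^\pm+\frac{1-\|B\|}2\,\one\{c=0\}.
\]
Draw $C\sim\pi_\pm$ and $v\sim\Gamma$ independently, with $\varepsilon=1/(8N)$ in Proposition~\ref{prop:hide}. Let the outcomes be $(v_1,\ldots,v_C,0,\ldots,0)$. The two values of $\theta$ differ by $|\sum_cca_c|/n=|B'(0)|/n$.

The labels of the first $C$ founders form a word. Put $s_j=1-r_j$ and $w_\sigma=\prod_jw_{\sigma_j}$. Counting the repeated letters between first appearances shows that, given $C=c$, the trace is $\sigma$ with probability
\[
 w_\sigma\sum_{l_1+\cdots+l_m=c-m}s_1^{l_1}\cdots s_m^{l_m}.
\]
The sum is the divided difference of $z^c$ at $0,s_1,\ldots,s_m$. Hence the probabilities of $\sigma$ under the two models differ by $w_\sigma|B[r_0,\ldots,r_m]|$. For the empty trace they differ by $|B(1)|=0$.

For a lower bound on these probabilities, keep only the uniform part of $\pi_\pm$ and the terms with all $l_j<\ell=\lfloor n/m\rfloor$. Since $\sum_{l<\ell}(1-r)^l\ge(r+1/\ell)^{-1}$ and $\ell\ge n/(2m)$, both probabilities of $\sigma$ are
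\[
 \gtrsim\frac{w_\sigma}n\prod_{j=1}^m\Bigl(r_j+\frac1n\Bigr)^{-1}.
\]
The $\chi^2$ divergence between the two laws of the trace is therefore $\lesssim\sum_\sigma\mathcal E_\sigma(B)$. After the initial rescaling, it is at most $1/(8N)$ for every permitted palette.

Consider an auxiliary experiment that reports $Y(\sigma,v)$ in place of $Y(\chi,v)$, regarding the trace $\sigma$ as a word. Given $\sigma$, this report has the same law in both models. Kullback--Leibler divergence is at most $\chi^2$ divergence and cannot increase under this operation. By the chain rule, the divergence for $N$ cultures is at most $1/8$, even when palettes are chosen adaptively. Pinsker's inequality bounds the total variation distance by $1/4$.

By Proposition~\ref{prop:hide}, coupling the cultures one at a time places each true experiment within $N\varepsilon=1/8$ of its auxiliary version. The two true experiments are thus within $1/2$ of each other. Under one of them, any estimator errs by at least $|B'(0)|/(2n)$ with probability at least $1/4$.
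\end{proof}

\section{Matching lower bounds}\label{app:lower}
Let all $n$ outcomes equal one Bernoulli variable of mean $1/2\pm1/(8\sqrt N)$. The same two-point argument gives
\begin{equation}\label{eq:baseline}
 \Rfix_k(n,N)\ge\Radj_k(n,N)\ge c_0N^{-1/2}
\end{equation}
with an absolute constant $c_0>0$, even if every outcome is observed.

Both constructions below use $\tau(r)=1-(1-r)^b$ for a positive integer $b$. It satisfies $\|\tau\|=2$ and, on $[0,1]$,
\begin{equation}\label{eq:tau}
 \frac{br}{1+br}\le\tau(r)\le\min(1,br),\qquad0\le r\tau'(r)\le\tau(r).
\end{equation}

\subsection{Fixed designs}
\begin{proposition}\label{prop:lowfix}
If $n\ge2^{k+1}$, then $\Rfix_k(n,N)\gtrsim N^{-\beta/(2\beta+1)}$.
\end{proposition}
\begin{proof}
\emph{Common and rare classes.} All classes are observed, so we may renumber them to have $w_0\ge\cdots\ge w_k$. Put $h_c=\min(1,nw_c)$, and note that $h_0=1$. In this proof, let $h=N^{-1/(2\beta+1)}/(4k)$.

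Let $j\in\{0,\ldots,k\}$ be the largest index such that $h_c>h\,h_0\cdots h_{c-1}$ for all $1\le c\le j$. Call the classes $0,\ldots,j$ common and the others rare. By induction,
\begin{equation}\label{eq:common}
 h_c>h^{2^{c-1}}\qquad(1\le c\le j).
\end{equation}
Let $\eta=n\sum_{c>j}w_c$. If $j<k$, maximality gives $nw_{j+1}\le h\,h_0\cdots h_j$. Also $h\,h_0\cdots h_{j-1}\le h_j$, including when $j=0$. In all cases, therefore,
\begin{equation}\label{eq:rare}
 \eta\le kh\,h_0\cdots h_j,\qquad\eta\le h_j/4,\qquad\eta\le kh_j^2.
\end{equation}

\emph{The polynomial.} Take $b=\lfloor n/2^{k+1}\rfloor\asymp n$, write $w_T=\sum_{c\in T}w_c$, and set
\[
 B(r)=h^\beta\,\tau(r)\prod_T\Bigl(1-\frac{\tau(r)}{\tau(w_T)}\Bigr).
\]
The product is over the sets $T\subseteq\{0,\ldots,k\}$ that contain a common class. Then $\deg B\le2^{k+1}b\le n$, $B(0)=B(1)=0$ and $B'(0)/n\asymp h^\beta$. By~\eqref{eq:tau}, $\tau(w_T)\asymp h_{\min T}$. Hence~\eqref{eq:common} gives
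\[
 \|B\|\lesssim h^\beta\prod_{c=1}^jh_c^{-2^{k-c}}\le h^{\beta-j2^{k-1}}\le1.
\]
On the complex disc $|r|\le h_j/(2n)$, we have $|\tau(r)|\le e^{b|r|}-1\le2n|r|\le h_j\lesssim\tau(w_T)$. Thus $|B(r)|\lesssim h^\beta n|r|$ on this disc.

\emph{The divided differences.} Each $r_i$ is the total probability of the classes absent from $\sigma_1,\ldots,\sigma_i$. If $\sigma$ omits a common class, then $B$ vanishes at every $r_i$, and $\mathcal E_\sigma(B)=0$.

Otherwise, let $l$ be the position of the last common class in $\sigma$. For $i<l$, we have $B(r_i)=0$ and $r_i\ge h_j/n$. For $i\ge l$, we have $r_i\le\eta/n\le h_j/(4n)$. Put $Q(r)=B(r)/\prod_{i<l}(r-r_i)$, so that $B[r_0,\ldots,r_m]=Q[r_l,\ldots,r_m]$. On the disc,
\[
 |Q(r)|\lesssim\frac{h^\beta n|r|}{r_0\cdots r_{l-1}}.
\]
Use this bound directly when $m=l$, and use Cauchy's formula on the boundary of the disc when $m>l$. The result is
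\[
 |B[r_0,\ldots,r_m]|\lesssim\frac{h^\beta}{r_0\cdots r_{l-1}}\times
 \begin{cases}\eta,&m=l,\\ h_j(n/h_j)^{m-l},&m>l.\end{cases}
\]
In~\eqref{eq:energy}, we have $n(r_l+1/n)\le2$, and each factor of the product with index above $l$ is at most $2\eta/n^2$. By~\eqref{eq:rare}, $\eta^2\le\eta$, and $h_j^2(\eta/h_j^2)^{m-l}\lesssim\eta$ when $m>l$. Both cases therefore give
\[
 \mathcal E_\sigma(B)\lesssim h^{2\beta}\eta\prod_{i=0}^{l-1}\frac{w_{\sigma_{i+1}}}{r_i}\Bigl(1+\frac1{nr_i}\Bigr).
\]
If $c=\sigma_{i+1}$ is common, its factor is at most $2/h_c$, because $r_i\ge w_c$. If it is rare, its factor is at most $2\eta/h_j^2\le2k$. Consequently,
\[
 \mathcal E_\sigma(B)\lesssim\frac{h^{2\beta}\eta}{h_0\cdots h_j}\lesssim h^{2\beta+1}\le\frac1N.
\]
Proposition~\ref{prop:criterion} now gives error $\gtrsim h^\beta$, with a constant independent of the palette.
\end{proof}
Propositions~\ref{prop:upfix} and~\ref{prop:lowfix}, together with~\eqref{eq:baseline}, prove Theorem~\ref{thm:fixed}.

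\subsection{Adjustable designs}
Here one polynomial must work for every palette.
\begin{proposition}\label{prop:lowadj}
We have $\Radj_1(n,N)\gtrsim\sqrt{D/N}$ and $\Radj_2(n,N)\gtrsim(1+\log D)/\sqrt N$.
\end{proposition}
\begin{proof}
For $D<64$, use~\eqref{eq:baseline}. Otherwise choose an integer $J\ge1$ such that $M=16^J$ satisfies $M\le D/4<16M$. Put $b=\lfloor n/(4M)\rfloor\asymp n/M$ and $n_0=\lceil n/4\rceil+1$.

\emph{The kernels.} For $t=2\sin^2\vartheta\in[0,1]$ with $0\le\vartheta\le\pi/4$, consider the Fej\'er kernel
\[
 K_s(t)=\Bigl(\frac{\sin s\vartheta}{s\sin\vartheta}\Bigr)^2=\frac1s\sum_{|l|<s}\Bigl(1-\frac{|l|}s\Bigr)\mathsf T_{|l|}(1-t).
\]
It is a convex combination of Chebyshev polynomials $\mathsf T_l$ of degree less than $s$, and $K_s(0)=1$. Their three-term recursion gives $\|K_s\circ\tau\|\le3^s$. The bound $|\mathsf T_l'|\le l^2$ gives $|K_s'|\le s^2$. Direct differentiation gives $tK_s'(t)=\sin(2s\vartheta)/(s\sin2\vartheta)-K_s(t)$. Therefore
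\begin{equation}\label{eq:fejer}
 0\le K_s(t)\le\min\Bigl(1,\frac2{s^2t}\Bigr),\qquad|tK_s'(t)|\lesssim\min\bigl(s^2t,(s^2t)^{-1/2}\bigr).
\end{equation}
Choose a kernel $K$ and constants $\delta,\kappa$ as follows:
\[
\begin{array}{llll}
 k=1:\quad&K=K_M,&\delta=\sqrt{M/N},\quad&\kappa=1/M;\\[4pt]
 k=2:&K=\displaystyle\frac1J\sum_{i=3J+1}^{4J}K_{2^i},\quad&\delta=J/\sqrt N,&\kappa=4^{-J}.
\end{array}
\]
In both cases $\delta^2\kappa\le1/N$, and $\delta$ has the order claimed in the proposition.

\emph{The polynomial.} Set
\[
 B(r)=\delta\,\frac nb\,\tau(r)\,(1-r)^{n_0+1}K(\tau(r)).
\]
Then $\deg B\le bM+n_0+1\le n$, $B(0)=B(1)=0$ and $B'(0)=n\delta$. Since $M\le(1+\log N)/4$,
\[
 \|B\|\lesssim\delta M3^M\lesssim N^{-1/2}e^{2M}\lesssim1.
\]
By Proposition~\ref{prop:criterion}, it remains to prove $\mathcal E_\sigma(B)\lesssim1/N$.

With $x=nr\in[0,n]$, write $B(r)=\delta(1-r)G(x)$, where
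\[
 G(x)=x\Phi(x),\qquad\Phi(x)=W(x)K(\tau(x/n)),\qquad W(x)=\frac1b\sum_{l<b}\Bigl(1-\frac xn\Bigr)^{n_0+l}.
\]
Both $W$ and $|W'|$ are at most $e^{-x/4}$. By~\eqref{eq:tau}, $\tau(x/n)\gtrsim x/\{M(1+x)\}$. Thus~\eqref{eq:fejer} gives $xK(\tau(x/n))\lesssim\kappa(1+x)$, and
\begin{equation}\label{eq:Gbounds}
 0\le\Phi(x)\le e^{-x/4},\qquad0\le G(x)\lesssim\kappa(1+x)e^{-x/4}.
\end{equation}
Put $x_i=nr_i$. Since $r_0=1$, we have $B[r_0,\ldots,r_m]=-\delta n^{m-1}G[x_1,\ldots,x_m]$. Hence $\mathcal E_\sigma(B)\le\delta^2\Lambda$, where
\[
 \Lambda=G[x_1,\ldots,x_m]^2\prod_{i=1}^m(1+x_i)\prod_{i=2}^m(x_{i-1}-x_i).
\]
A trace has length at most $k+1$, and $x_m=0$ if its length equals $k+1$.

\emph{One label.} The possible node lists are $(x)$ and $(x,0)$. They give $\Lambda=(1+x)G(x)^2$ and $\Lambda=(1+x)G(x)\Phi(x)$, respectively. Both are $\lesssim\kappa$ by~\eqref{eq:Gbounds}. This settles $k=1$, and also covers these two lists when $k=2$.

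\emph{Two labels.} The remaining lists are $(x,x')$ and $(x,x',0)$, with $x>x'>0$. Summing~\eqref{eq:fejer} over dyadic $s$ gives $|tK'(t)|\lesssim1/J$. With $r\tau'\le\tau$, this yields
\[
 |x\Phi'(x)|\lesssim\{\kappa(1+x)+J^{-1}\}e^{-x/4}\lesssim J^{-1}e^{-x/8},\qquad|G'(x)|\lesssim e^{-x/8}.
\]
Since $1+x\le(1+x')(1+x-x')$, we also have
\begin{equation}\label{eq:elementary}
 \frac{(1+x)(1+x')}{x-x'}\int_{x'}^xe^{-u/8}\,\mathrm du\lesssim1.
\end{equation}
For the list $(x,x')$,
\[
 \Lambda=\frac{(1+x)(1+x')}{x-x'}\,\{G(x)-G(x')\}^2.
\]
Bound one factor $|G(x)-G(x')|$ by a constant times $\kappa$, and the other by $\int_{x'}^x|G'|$. Then~\eqref{eq:elementary} gives $\Lambda\lesssim\kappa$.

For the list $(x,x',0)$, we have $G[x,x',0]=\Phi[x,x']$, so
\[
 \Lambda=\frac{(1+x)(1+x')}{x-x'}\,x'\{\Phi(x)-\Phi(x')\}^2.
\]
By the Cauchy--Schwarz inequality,
\[
 \{\Phi(x)-\Phi(x')\}^2\le\int_{x'}^x\frac{\mathrm du}{u^2}\int_{x'}^x\{u\Phi'(u)\}^2\,\mathrm du\lesssim\frac1{x'J^2}\int_{x'}^xe^{-u/8}\,\mathrm du.
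\]
Thus $\Lambda\lesssim J^{-2}$ by~\eqref{eq:elementary}. In every case $\delta^2\Lambda\lesssim1/N$, as required.
\end{proof}
Propositions~\ref{prop:three}, \ref{prop:upadj} and~\ref{prop:lowadj}, together with~\eqref{eq:baseline}, prove Theorem~\ref{thm:adj}. For $k>3$, the additional labels are given probability zero, so the constants are absolute.

\begin{thebibliography}{99}
\bibitem{elda} Hu Y, Smyth GK. ELDA: extreme limiting dilution analysis for comparing depleted and enriched populations in stem cell and other assays. J Immunol Methods. 2009;347:70--78.
\bibitem{buchmann} Buchmann B, Gr\"ubel R. Decompounding: an estimation problem for Poisson random sums. Ann Stat. 2003;31:1054--1074.
\bibitem{belomestny} Belomestny D, Morozova E, Panov V. Decompounding under general mixing distributions. 2024. arXiv:2405.05419.
\bibitem{wang} Wang S. Pachinko: Inferring founder-level outcomes of biological interventions from aggregate counts. 2026. arXiv:2611.39213.
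\bibitem{snippert} Snippert HJ, van der Flier LG, Sato T, et al. Intestinal crypt homeostasis results from neutral competition between symmetrically dividing Lgr5 stem cells. Cell. 2010;143:134--144.
\bibitem{ganuza} Ganuza M, Hall T, Finkelstein D, et al. Lifelong haematopoiesis is established by hundreds of precursors throughout mammalian ontogeny. Nat Cell Biol. 2017;19:1153--1163.
\bibitem{liu} Liu S, Adams SE, Zheng H, et al. Dynamic tracking of native precursors in adult mice. eLife. 2024;13:RP97504.
\bibitem{steif} Steif JE, Tykesson J. Generalized divide and color models. 2017. arXiv:1702.04296.
\bibitem{bjornberg} Bj\"ornberg JE, Mailler C, M\"orters P, Ueltschi D. Characterising random partitions by random colouring. 2019. arXiv:1907.05960.
\bibitem{kallenberg} Kallenberg O. Probabilistic Symmetries and Invariance Principles. New York: Springer; 2005.
\bibitem{mcleish} McLeish D. A general method for debiasing a Monte Carlo estimator. Monte Carlo Methods Appl. 2011;17:301--315.
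\bibitem{rhee} Rhee CH, Glynn PW. Unbiased estimation with square root convergence for SDE models. Oper Res. 2015;63:1026--1043.
\bibitem{graham} Graham RL, Rothschild BL. Ramsey's theorem for $n$-parameter sets. Trans Am Math Soc. 1971;159:257--292.
\bibitem{yao} Yao AC. Should tables be sorted? J ACM. 1981;28:615--628.
\bibitem{cortez} Cortez M, Eichhorn M, Yu CL. Staggered rollout designs enable causal inference under interference without network knowledge. Adv Neural Inf Process Syst. 2022;35.
\bibitem{wuyang} Wu Y, Yang P. Sample complexity of the distinct elements problem. 2016. arXiv:1612.03375.
\bibitem{polyanskiy} Polyanskiy Y, Wu Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. 2019. arXiv:1902.05616.
\end{thebibliography}
\end{document}
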